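# Competitive Multi-period Pricing with Fixed Inventories: A Sharp Uniqueness Condition for Normal Substitutes

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study sellers who commit to price paths for fixed inventories of a perishable product. Demand is deterministic, prices are bounded, and a seller who sells nothing in a period posts her highest feasible price. We work with a class of demand systems, called normal substitutes, that contains time-varying linear substitutes and multinomial logit demand. In this class, equilibrium prices are unique and best responses converge from every starting point if every price rise lowers some seller's total demand. This condition is also necessary if uniqueness is to hold for all inventories, all narrower price bounds and all shifts of the price scales. Convergence is geometric when weighted market demand has negative slope in every price, however large the cross-price effects are. We show that normality cannot be dropped, and we give a contraction theorem for smooth regular demand outside the class. Two examples show that the uniqueness and convergence theorems originally stated for this model need additional hypotheses.

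## I. Introduction

Our purpose is to determine when multi-period price competition with fixed inventories has a single equilibrium, and when the sellers can find it by repeatedly responding to one another.

Think of two ferry operators selling places on the same weekend crossing. If one raises her early fare, the other sells more early tickets. His remaining places become more valuable, so he raises his late fare. This sends late customers back to the first operator. If the customers she regains replace those she lost, the higher fares sustain themselves. Uniqueness therefore depends on how price effects in *different* periods combine.

The model is due to Perakis and Sood [1]. Their Theorem 4.3 asserts uniqueness for demand that is concave and decreasing in the seller's own price, and they introduce strict monotonicity of the demand system for this purpose. Their Theorem 5.1 asserts convergence of best responses when the smallest own-price sensitivity $\mathcal A$ exceeds a Lipschitz constant $\mathcal L$ for the cross-price effects. Neither statement holds as written (Examples 6.1 and 6.2).

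We prove the following, under the tie-breaking rule of Section III. Roughly, products are *normal substitutes* if, at a given value of her inventory, a seller answers a rival's price rise by charging weakly more and attracting weakly more demand.

1. **An exact condition.** For normal substitutes, equilibrium prices are unique if every price rise lowers some seller's total demand (Theorem 4.1). If this fails, some choice of inventories, price bounds and price shifts gives two equilibria (Theorem 4.2). For linear substitutes the condition becomes a system of linear inequalities in the slopes (Corollary 4.1).
2. **Convergence without $\mathcal A>\mathcal L$.** For normal substitutes, the same condition gives global convergence. A quantitative form of it gives a geometric rate that is attained (Theorem 5.1). This covers all logit markets with an outside option, with arbitrary seller- and period-dependent price sensitivities (Corollary 5.1).
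3. **The role of normality.** With at least three sellers, every smooth, regular system of strict substitutes that has decreasing market demand but is not normal can be embedded in a market that satisfies our condition and has two equilibria (Theorem 4.3). For smooth regular demand of any sign pattern, a stronger dominance condition makes best responses a contraction (Theorem 5.2).

Section II discusses related work and Section III sets up the model. Section IV treats uniqueness, Section V treats computation, and Section VI contains examples.

## II. Literature Review

The model of [1] was extended to uncertain demand by Perakis and Sood [2] and to continuous time by Friesz et al. [3]. Gallego and Hu [4] show that equilibrium prices solve one-shot games linked by time-invariant shadow prices, for a class that includes linear and logit demand. We use the same decomposition. To our knowledge, their uniqueness statements prescribe or normalize the shadow prices.

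The closest result is that of Gao, Iyer and Topaloglu [5]. For linear demand with row diagonal dominance and no price caps, they prove that best responses form a contraction, so the equilibrium is unique. Theorem 5.1(iii) extends this to nonlinear demand. Example 6.1 shows that row dominance is insufficient once caps can bind. Gallego, Huh, Kang and Phillips [6] prove uniqueness and linear convergence for attraction demand with convex costs, in a single period. Chen, Jiang and Jasin [7] obtain uniqueness under dominance conditions in a static model without inventories. We know of no earlier necessary and sufficient condition for the multi-period model, and no earlier global convergence theorem for it under general time-varying logit demand.

Several ideas are borrowed. Iterating a monotone best response from the extreme profiles is the method of Topkis [8] and Milgrom and Roberts [9]. Condition 4.3 is a multi-period analogue of the strong nonreversingness of Galichon, Samuelson and Vernet [10]. The weights in Corollary 4.1 form a common linear copositive Lyapunov function [11]. Inequality (8) is in the spirit of complete accretivity [12]. Theorem 4.3 follows the pattern of maximal-domain theorems such as that of Gul and Stacchetti [13].

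## III. Model Formulation

There are $N\ge2$ sellers and $T$ periods. Seller $i$ has inventory $C_i\ge0$. In period $t$ she posts a price $p_i^t\in[\ell_i^t,u_i^t]$, where $0\le \ell_i^t\le u_i^t<\infty$. In [1] the bounds are common to all sellers; we let them differ. Put $P^t=\prod_i[\ell_i^t,u_i^t]$ and $P=\prod_tP^t$.

Her demand in period $t$ is $h_i^t(p^t)$, where $h_i^t$ is continuously differentiable near $P^t$. Her total demand is
$$H_i(p)=\sum_t h_i^t(p^t).$$
We write $\partial_j$ for the derivative in seller $j$'s current price. Vector inequalities are componentwise.

### A. Best Response Policy

Given her rivals' prices $p_{-i}$, seller $i$ chooses prices and sales $d_i^t$ to solve
$$
\max\ \sum_t p_i^td_i^t\quad\text{subject to}\quad 0\le d_i^t\le h_i^t(p^t),\quad \sum_td_i^t\le C_i,\quad \ell_i^t\le p_i^t\le u_i^t. \tag{1}
$$
A price at which her demand is negative is thus infeasible.

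Problem (1) does not determine the price in a period without sales, so any uniqueness theorem needs a selection rule (compare [1, Lemma 4.4]). We use the following one throughout.

**Tie-breaking rule.** A seller who sells nothing in a period posts her highest feasible price.

Proposition 4.1 shows that the optimal price path is then unique. We denote it by $\mathcal{BR}_i(p_{-i})$.

### B. Market Equilibrium Model

**Definition 3.1.** An *equilibrium* is a fixed point of the map $\mathcal{BR}(p)=(\mathcal{BR}_i(p_{-i}))_i$ on $P$.

Uniqueness always refers to prices. These determine each seller's revenue.

## IV. Analysis of Equilibrium

The conditions are expressed through the marginal revenue of an additional sale,
$$r_i^t(p^t)=p_i^t+\frac{h_i^t(p^t)}{\partial_ih_i^t(p^t)}. \tag{2}$$

The first condition makes (1) feasible and well behaved. Its last requirement holds whenever demand is concave or log-concave in the seller's own price.

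**Condition 4.1 (regularity).** On $P^t$ we have $\partial_ih_i^t<0$, and $h_i^t\ge0$ whenever $p_i^t=\ell_i^t$. Where $h_i^t\ge0$, the function $r_i^t$ is strictly increasing in $p_i^t$.

The second says that higher rival prices weakly lower marginal revenue at a given price, and weakly raise it at a given quantity.

**Condition 4.2 (normal substitutes).** We have $\partial_jh_i^t\ge0$ for $j\ne i$. Moreover, for $p,p'\in P^t$ with $p'_{-i}\ge p_{-i}$ and $h_i^t(p),h_i^t(p')\ge0$:

- (a) if $p_i'<p_i$, then $r_i^t(p')<r_i^t(p)$;
- (b) if $h_i^t(p')<h_i^t(p)$, then $r_i^t(p')>r_i^t(p)$.

The third excludes the self-sustaining price rise described in the introduction.

**Condition 4.3.** If $p\le p'$ are distinct points of $P$ at which all demands are nonnegative, then $H_i(p')<H_i(p)$ for some $i$.

It holds if $\sum_iw_iH_i$ is strictly decreasing in every price for some weights $w\ge0$.

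Our main examples have the form
$$h_i^t(p)=G_i^t\big(g_i^t(p_{-i})-f_i^t(p_i)\big). \tag{3}$$
Here all three functions are $C^1$ and may depend on the seller and the period. The function $g$ is nondecreasing, and $f$ is convex with $f'>0$. The function $G$ has $G'>0$ on an interval and is log-concave where it is positive.

**Lemma 4.1.** If demand has the form (3) and is nonnegative at each seller's lower bound, then Conditions 4.1 and 4.2 hold.

*Proof.* Where $G\ge0$, define $\kappa$ by $\kappa(G(z))=G(z)/G'(z)$. It is nonnegative and nondecreasing, and $r_i=p_i-\kappa(h_i)/f'(p_i)$. So a higher price together with a lower demand gives a strictly higher marginal revenue. If $p'_{-i}\ge p_{-i}$, then $p_i'<p_i$ forces $h_i(p')>h_i(p)$, and $h_i(p')<h_i(p)$ forces $p_i'>p_i$. Both conditions follow. ∎

Linear substitutes have the form (3) with $f(x)=x$. Attraction demand is
$$h_i^t(p)=m^t\,\frac{e^{-f_i^t(p_i)}}{1+\sum_je^{-f_j^t(p_j)}},\qquad m^t>0,$$
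with $f_i^t$ as in (3). It is obtained by taking $G(z)=m^te^z/(1+e^z)$ and $g=-\log(1+\sum_{j\ne i}e^{-f_j^t})$. Logit demand is the case of affine $f_i^t$.

For $C^2$ demand with $\partial_ir_i>0$, we suppress $t$ and write
$$b_i=-\partial_ih_i,\qquad \gamma_{ij}=\partial_jh_i,\qquad \rho_{ij}=-\partial_jr_i/\partial_ir_i\qquad(j\ne i).$$

**Lemma 4.2.** Suppose that in some period demand is positive and $C^2$, with $b_i>0$ and $\partial_ir_i>0$. Condition 4.2 holds in that period if, throughout the price box,
$$0\le\rho_{ij}\le\gamma_{ij}/b_i\qquad\text{for all }j\ne i. \tag{4}$$

*Proof.* By (4), $\gamma_{ij}\ge0$ and $\partial_jr_i\le0$, which gives (a). For (b), move the rivals' prices along the segment from $p_{-i}$ to $p'_{-i}$, adjusting the own price to keep demand equal to $h_i(p)$. By the intermediate value theorem this is possible with an own price in $[p_i,p_i')$. Along this curve, $r_i$ has derivative
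$$\partial_ir_i\sum_{j\ne i}(\gamma_{ij}/b_i-\rho_{ij})(p_j'-p_j)\ge0.$$
Raising the own price to $p_i'$ at the end of the curve increases $r_i$ strictly. ∎

The last condition is used only for supplementary results on markets whose price bounds are slack.

**Condition 4.4.** Demand has the form (3) with $f(x)=x$, all lower bounds are $0$, and no best response has positive demand at an upper bound.

The final requirement holds, for instance, if $h_i^t(u^t)\le0$ for all $i$ and $t$.

### A. Best Response Problem

Assume Condition 4.1. Fix a seller, drop her index, and write $y$ for her rivals' prices.

Her feasible prices in period $t$ form an interval $[\ell^t,c^t(y)]$. The endpoint $c^t(y)$ is the unique minimizer of $|h^t(\cdot,y^t)|$ on $[\ell^t,u^t]$, so it is continuous in $y$.

For $\mu\ge0$, the function $(x-\mu)h^t(x,y^t)$ has derivative $|\partial_xh^t|(\mu-r^t)$. It therefore has a unique maximizer $x^t(\mu,y)$ on $[\ell^t,c^t(y)]$, characterized by
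$$x>\ell^t\ \Rightarrow\ r^t(x,y^t)\le\mu,\qquad\quad x<c^t(y)\ \Rightarrow\ r^t(x,y^t)\ge\mu. \tag{5}$$
Let $q^t(\mu,y)$ be the demand at this price. Both functions are continuous by the maximum theorem. By (5), $x^t$ is nondecreasing in $\mu$. It equals $c^t(y)$ when $\mu\ge c^t(y)$, because $r^t\le x$ at feasible prices.

Call $\mu\ge0$ a *shadow price* for $y$ if
$$\sum_{t:\,u^t>\mu}q^t(\mu,y)\le C,\qquad\text{and}\qquad \sum_{t:\,u^t\ge\mu}q^t(\mu,y)\ge C\ \text{ when }\mu>0. \tag{6}$$
The index sets allow for a seller who turns customers away at a price cap.

**Proposition 4.1.** Under Condition 4.1, there is a least $\mu\geq 0$ satisfying the first inequality in (6). This number $\mu(y)$ is a shadow price. For every shadow price $\mu$, the unique best-response path is $(x^t(\mu,y))_t$. The best response is continuous in $y$.

*Proof.* The first sum in (6) is right-continuous in $\mu$ and vanishes for $\mu\ge\max_tu^t$, so $\mu(y)$ exists. If $\mu(y)>0$, letting $\mu\uparrow\mu(y)$ gives the second inequality.

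Let $\mu$ be a shadow price. Put $d^t=q^t$ if $u^t>\mu$, and $d^t=0$ if $u^t<\mu$. In the remaining periods choose $d^t\in[0,q^t]$ so that $\sum_td^t\le C$, with equality if $\mu>0$.

We claim that $(x^t,d^t)$ obeys the tie-breaking rule and maximizes $(x-\mu)d$ subject to the period-$t$ constraints. We also claim that every maximizer obeying the rule has price $x^t$. There are two cases.

- If $(x^t-\mu)q^t>0$, then $u^t>\mu$, so $d^t=q^t>0$, and $(x^t,q^t)$ is the only maximizer.
- Otherwise no feasible price above $\mu$ has positive demand, and the maximum is $0$. Hence $c^t=\ell^t$ or $c^t\le\mu$, and in both cases $x^t=c^t$. If $d^t>0$, then $q^t>0$, so $\mu\le u^t=c^t\le\mu$. Thus our pair has value $0$. Any other maximizer obeying the rule has either zero sales or the feasible price $\mu$, and in both cases its price is $c^t$.

Every feasible plan earns at most $\mu C+\sum_t\max\,(x-\mu)d$, and ours earns exactly this. So ours is optimal, and every optimal plan maximizes each term. The claim now gives uniqueness of the prices.

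Finally, the first sum in (6) is lower semicontinuous in $(\mu,y)$ and the second is upper semicontinuous. If $y_n\to y$, every limit point of the bounded sequence $\mu(y_n)$ is therefore a shadow price for $y$. Continuity follows from that of $x^t$. ∎

One consequence of (6) will be used twice. If $\mu=\mu(y)<\mu'=\mu(y')$, then
$$\sum_{t:\,u^t>\mu}q^t(\mu',y')\ \ge\ C\ \ge\sum_{t:\,u^t>\mu}q^t(\mu,y). \tag{7}$$

**Lemma 4.3.** Under Conditions 4.1 and 4.2, $x^t(\mu,y)$ and $q^t(\mu,y)$ are nondecreasing in $y$.

*Proof.* Let $y\le y'$, and mark values at $y'$ with primes. Note that $c\le c'$.

If $x'<x$, then $x>\ell$ and $x'<c'$. By (5), $r\le\mu\le r'$, contrary to (a).

If $q'<q$, then $x'>x\ge\ell$. Also $q>0$ and $x<u$, so $x<c$. By (5), $r'\le\mu\le r$, contrary to (b). ∎

The next result is the main step. A rise in rival prices can lower a seller's demand in individual periods, because her shadow price rises. It cannot lower her total demand.

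**Proposition 4.2.** Assume Conditions 4.1 and 4.2. When the rivals' prices rise from $y$ to $y'\ge y$, let $e^t$ be the change in the seller's best-response price, and let $\delta^t$ be the change in her demand at the best response. Then
$$e^t\ge0\ \text{ for all }t,\qquad\text{and}\qquad\sum_t\delta^t\ge0.$$
If Condition 4.4 also holds, then every nondecreasing $\theta:[0,\infty)\to[0,\infty)$ satisfies
$$\sum_t\theta(e^t)\,\delta^t\ge0, \tag{8}$$
and
$$\max_te^t\le\max_t\big(g^t(y'^t)-g^t(y^t)\big). \tag{9}$$

*Proof.* Put $\mu=\mu(y)$ and $\mu'=\mu(y')$. By Lemma 4.3 the first sum in (6) is nondecreasing in $y$, so $\mu\le\mu'$. Hence $x^t(\mu',y')\ge x^t(\mu,y')\ge x^t(\mu,y)$, that is, $e^t\geq 0$.

If $\mu=\mu'$, then every $\delta^t\ge0$ by Lemma 4.3. Suppose $\mu<\mu'$. By (7), the periods with $u^t>\mu$ contribute a nonnegative total. In the other periods $x^t(\mu',y')=c^t(y')=x^t(\mu,y')$, so again $\delta^t\ge0$ by Lemma 4.3.

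Now assume Condition 4.4, so that $r^t=x^t-\kappa^t(q^t)$ with $\kappa^t$ as in Lemma 4.1. At a best response with $q^t>0$ we have $x^t<c^t$, so $r^t\ge\mu\ge0$. Then $x^t>0=\ell^t$, so $r^t=\mu$. If $q^t=0$, then $r^t=x^t$, and (5) gives $x^t\le\mu$. Thus
$$x^t\le\mu+\kappa^t(q^t),\quad\text{with equality if }q^t>0.$$
The same holds at $y'$. Since $\kappa^t$ is nondecreasing, $\delta^t>0$ implies $e^t\ge\mu'-\mu$, and $\delta^t<0$ implies $e^t\le\mu'-\mu$. Therefore
$$\sum_t\theta(e^t)\delta^t\ge\theta(\mu'-\mu)\sum_t\delta^t\ge0.$$

Take for $\theta$ the indicator of $[\max_te^t,\infty)$. Some period with maximal $e^t$ then has $\delta^t\ge0$. In that period $e^t\le g^t(y'^t)-g^t(y^t)$, because $G^t$ is strictly increasing. ∎

### B. Market Equilibrium Prices

*1) Existence and uniqueness.*

**Theorem 4.1.** Under Conditions 4.1 and 4.2 there are a least and a greatest equilibrium. They coincide in each of the following cases.

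- (i) Condition 4.3 holds.
- (ii) Condition 4.4 holds, and $(h(p')-h(p))\cdot(p'-p)<0$ for all distinct $p,p'\in P$.
- (iii) Condition 4.4 holds, and every $g_i^t$ is $\lambda$-Lipschitz in the maximum norm for some $\lambda<1$.

*Proof.* By Propositions 4.1 and 4.2, $\mathcal{BR}$ is continuous and order preserving. Hence its iterates $\underline p(k)=\mathcal{BR}^k(\ell)$ increase to an equilibrium $\underline p$, and $\overline p(k)=\mathcal{BR}^k(u)$ decrease to an equilibrium $\overline p$. Every equilibrium lies between these sequences, and so between their limits.

Apply Proposition 4.2 to each seller, with $y=\underline p_{-i}$ and $y'=\overline p_{-i}$. It gives $H_i(\overline p)\ge H_i(\underline p)$ for every $i$. Demands are nonnegative at an equilibrium, so in case (i) we get $\overline p=\underline p$.

In case (ii), sum (8) over the sellers with $\theta(s)=s$. This gives $(h(\overline p)-h(\underline p))\cdot(\overline p-\underline p)\ge0$, so $\overline p=\underline p$. In case (iii), (9) gives $\|\overline p-\underline p\|_\infty\le\lambda\|\overline p-\underline p\|_\infty$. ∎

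*2) Sharpness of the conditions.* A *shift* replaces $h^t(p)$ by $h^t(p-s^t)$ and $P^t$ by $P^t+s^t$, keeping prices nonnegative. It adds the constant $s_i^t$ to $r_i^t$. For linear or logit demand it changes only the intercepts.

A market is *derived* from a given one if it is obtained by narrowing the price intervals, shifting, and choosing any inventories. We require that each seller's demand remain nonnegative at her lower bound. Each of Conditions 4.1–4.3 passes to derived markets.

**Lemma 4.4.** Assume Condition 4.1. Suppose seller $i$ posts her lower bounds in a profile $\pi$ and her upper bounds in a profile $\pi'$. Suppose also that her demands at $\pi'$ are nonnegative and that $H_i(\pi')\ge H_i(\pi)$. Then, after a shift of her prices and with $C_i=H_i(\pi')$, she plays her best response in both profiles.

*Proof.* Shift so that all her upper bounds equal one number $R$, large enough that her marginal revenues are positive throughout the price boxes. At $\pi'$ she can earn $RC_i$, which no plan exceeds. At $\pi$, (5) gives $x^t(0,\pi_{-i})=\ell_i^t$, and her total demand is at most $C_i$. So $0$ is a shadow price and Proposition 4.1 applies. ∎

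Shifting one seller's prices does not affect the other sellers' problems, so the lemma can be applied to several sellers at once.

**Theorem 4.2.** Assume Conditions 4.1 and 4.2. Every derived market has a unique equilibrium if and only if Condition 4.3 holds.

*Proof.* Sufficiency is Theorem 4.1(i). If Condition 4.3 fails at $p\le p'$, narrow the price box to $[p,p']$. Demand at the new lower bounds is nonnegative, because the products are substitutes. Apply Lemma 4.4 to every seller. The shifted profiles $p$ and $p'$ are then both equilibria. ∎

For linear demand the criterion is explicit, and bounds common to all sellers suffice for the converse.

**Corollary 4.1.** Fix matrices $B^1,\dots,B^T$ with positive diagonal and nonpositive off-diagonal entries. Consider the markets with $h^t(p)=a^t-B^tp$ that satisfy Condition 4.1. The following are equivalent.

- (i) There is $w\ge0$ such that every entry of $w^\top B^t$ is positive, for every $t$.
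- (ii) The equilibrium is unique for all intercepts, inventories and price bounds.
- (iii) The equilibrium is unique for all intercepts, inventories and price bounds common to all sellers and periods.

*Proof.* Lemma 4.1 and Theorem 4.1(i) show that (i) implies (ii). Clearly (ii) implies (iii).

If (i) fails, Ville's theorem of the alternative gives vectors $e^t\ge0$, not all zero, with $\sum_tB^te^t\le0$. Scale them so that the largest entry is $1$. Take the bounds $[2-\varepsilon,2]$ and put $p_i^t=2-\varepsilon e_i^t$. Choose the intercepts so that $h_i^t(p^t)=B_{ii}^t(p_i^t-1)$, and put $C_i=H_i(p)$. For small $\varepsilon>0$, demand is positive on $P$.

At $p$ every marginal revenue equals $1$. So $1$ is a shadow price for every seller, and $p$ is an equilibrium. When all prices equal $2$, the vector of total demands is $C-\varepsilon\sum_tB^te^t\ge C$. Every seller can then sell out at the highest allowed price, so this is a second equilibrium. ∎

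We next show that Condition 4.2 cannot be relaxed in Theorem 4.1(i). The construction uses seller-specific price intervals, some of which are single points.

**Theorem 4.3.** Let $N\ge3$, and let $h$ be a one-period $C^2$ demand system on a box with nonempty interior. Suppose that, throughout the box,
$$h_i>0,\quad b_i>0,\quad \gamma_{ij}>0,\quad \partial_ir_i>0,\quad \partial_j\sum_kh_k<0\qquad(i\ne j).$$
If $h$ violates Condition 4.2, then some two-period market satisfies Conditions 4.1 and 4.3 and has two equilibria. Its first period is derived from $h$, and its second period has linear substitutes.

*Proof.* By Lemma 4.2 and continuity, (4) fails at an interior point $p$, say for $(i,j)=(1,2)$. Evaluate $b$, $\gamma$ and $\rho=\rho_{12}$ at $p$. Since market demand decreases, $b_1b_2>\gamma_{12}\gamma_{21}$. Choose $\eta$ with
$$\rho<\eta<0\quad\text{(Case 1)}\qquad\text{or}\qquad \gamma_{12}/b_1<\eta<\rho\quad\text{(Case 2)}.$$
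For small $\varepsilon>0$, put $p'=p+\varepsilon(\eta,1,0,\dots,0)$ and $\Delta=h(p')-h(p)$. Then $\Delta=\varepsilon D+o(\varepsilon)$ with $D=\eta\,\partial_1h(p)+\partial_2h(p)$. Also, $r_1(p')-r_1(p)$ has the sign of $\eta-\rho$.

In the first period use the box with opposite corners $p$ and $p'$. In the second period only one seller $k$ can vary her price. Raising it from her lower to her upper bound changes the demand vector by $z$, where $z_k<0$ and $z_i\ge0$ for $i\ne k$. Any such $z$ is realized by positive linear demand: give the other sellers own-price slope $-1$, and let only seller $k$'s price have cross effects.

Let $\pi$ consist of $p$ and the second-period lower bounds. Let $\pi'$ consist of $p'$ and the second-period upper bounds. We will make both profiles equilibria, and find $w\ge0$ such that $\sum_iw_iH_i$ strictly decreases in the three variable prices. Sellers whose prices are all fixed need no attention. Unlisted entries of $z$ and $w$ are zero.

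*Case 1.* Here $D_1=\gamma_{12}+b_1|\eta|>0$ and $-D_2=b_2+\gamma_{21}|\eta|>0$. Take $k=1$, $z_1=-\Delta_1$ and $z_2=-\Delta_2$. Then $H_i(\pi)=H_i(\pi')$ for $i=1,2$. Apply Lemma 4.4 to seller 2.

Shift seller 1's first-period price upward so that her marginal revenues at $p$ and $p'$ satisfy $0<\mu<\mu'$. Put $\tau=(\mu'-\mu)/2$. In the second period give her the interval $[\mu'+1,\mu'+1+\tau]$, the slope $-\beta$ with $\beta=\Delta_1/\tau$, and demand $\beta(1+2\tau)$ at the lower end. Her marginal revenues at the two ends are then $\mu$ and $\mu'$. Marginal revenue is below price when demand is positive. So, with $C_1=H_1(\pi)$, the numbers $\mu$ and $\mu'$ are shadow prices that support $\pi$ and $\pi'$.

The ratio $-D_2/D_1$ lies strictly between $\gamma_{21}/b_1$ and $b_2/\gamma_{12}$. Take $w_2=1$ and $-D_2/D_1<w_1<b_2/\gamma_{12}$. Then $w\cdot\partial_jh(p)<0$ for $j=1,2$, and $w\cdot D>0$. For small $\varepsilon$, the first two inequalities hold on the whole first-period box, and $w\cdot z<0$.

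*Case 2.* Here $D_1<0$ and $\Delta_3>0$. Take $k=3$, $z_3=-\Delta_3$ and $z_2=\max(0,-\Delta_2)$. Apply Lemma 4.4 to sellers 2 and 3.

Give seller 1 an inventory too large to bind. Shift her first-period price so that her marginal revenue at $p$ is $0$; her lower bound becomes $h_1(p)/b_1>0$. At $p'$ she is at her upper bound with negative marginal revenue. Both profiles therefore satisfy (5) with $\mu=0$.

Take $w_3=1$ and, for $\zeta\ge0$, solve
$$w_1b_1-w_2\gamma_{21}=\gamma_{31}+\zeta,\qquad w_2b_2-w_1\gamma_{12}=\gamma_{32}+\zeta.$$
The solution is positive and continuous in $\zeta$, and $w\cdot\partial_jh(p)=-\zeta$ for $j=1,2$. Fix $\zeta>0$ so small that
$$w_2D_2+D_3=-w_1D_1-\zeta(1+\eta)>0.$$
For small $\varepsilon$, both partial derivatives stay negative on the first-period box, and $w\cdot z=\max(-\Delta_3,\,-w_2\Delta_2-\Delta_3)<0$. ∎

## V. Computation of Market Equilibrium Prices

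### A. Iterative Learning Algorithm

We use the simultaneous best-response procedure of [1].

**Algorithm 1.** Choose any $p(0)\in P$. For $k=0,1,\dots$, set $p(k+1)=\mathcal{BR}(p(k))$.

By Proposition 4.1, each seller's step reduces to a search for one number, her shadow price.

### B. Convergence of the Iterative Learning Algorithm

Let $\Gamma^t$ be the matrix with zero diagonal and entries $\Gamma^t_{ij}=\max_{P^t}\partial_jh_i^t$ for $i\ne j$.

**Theorem 5.1.** Assume Conditions 4.1 and 4.2. If the equilibrium $p^*$ is unique, in particular under Condition 4.3, then Algorithm 1 converges to it from every starting point. The following rates hold.

- (i) Suppose $w_1,\dots,w_N,\sigma>0$ satisfy $\sum_iw_i\partial_jh_i^t\le-\sigma w_j$ on $P^t$ for all $j,t$. Put $L=\max_{j,t}\sum_iw_i\Gamma_{ij}^t/w_j$ and $\|e\|_w=\sum_{i,t}w_i|e_i^t|$. Then
$$\|p(k)-p^*\|_w\le\Big(\frac{L}{L+\sigma}\Big)^k\|u-\ell\|_w.$$
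- (ii) Suppose Condition 4.4 holds and $(h(p')-h(p))\cdot(p'-p)\le-\sigma\|p'-p\|_2^2$ on $P$, with $\sigma>0$. Put $L=\max_t\|\Gamma^t\|_2$. Then
$$\|p(k)-p^*\|_2\le\Big(\frac{L}{\sqrt{L^2+\sigma^2}}\Big)^k\|u-\ell\|_2.$$
- (iii) In case (iii) of Theorem 4.1, $\mathcal{BR}$ is a $\lambda$-contraction in the maximum norm.

*Proof.* By monotonicity, both $p(k)$ and $p^*$ lie between $\underline p(k)$ and $\overline p(k)$. This proves convergence. In (i)–(iii), uniqueness follows from Theorem 4.1.

For the rates, put $e=\overline p(k)-\underline p(k)$ and $e'=\overline p(k+1)-\underline p(k+1)$, so that $e\ge e'\ge0$. Apply Proposition 4.2 to each seller with rivals' prices $\underline p_{-i}(k)\le\overline p_{-i}(k)$. The price changes are $e'$, and the demand changes are
$$\delta_i^t=h_i^t\big(\overline p_i^{\,t}(k+1),\overline p_{-i}^{\,t}(k)\big)-h_i^t\big(\underline p_i^t(k+1),\underline p_{-i}^t(k)\big).$$
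The upper sequence decreases and the lower one increases. Replacing the rivals' prices by those of step $k+1$ therefore gives
$$\delta^t\le h^t\big(\overline p^{\,t}(k+1)\big)-h^t\big(\underline p^t(k+1)\big)+\Gamma^t(e^t-e'^t). \tag{10}$$

For (i), multiply row $i$ of (10) by $w_i$ and sum over $i$ and $t$. By Proposition 4.2,
$$0\le-\sigma\|e'\|_w+L\big(\|e\|_w-\|e'\|_w\big).$$
Hence $\|e'\|_w\le\frac{L}{L+\sigma}\|e\|_w$, and induction gives the bound.

For (ii), multiply by $e_i'^t$ instead, and use (8) with $\theta(s)=s$. This gives $\sigma\|e'\|_2\le L\|e-e'\|_2$. Since $e'$ and $e-e'$ are nonnegative, $\|e\|_2^2\ge\|e'\|_2^2+\|e-e'\|_2^2$. Hence $L^2\|e\|_2^2\ge(L^2+\sigma^2)\|e'\|_2^2$.

For (iii), both $\mathcal{BR}(p)$ and $\mathcal{BR}(p')$ lie between $\mathcal{BR}(p\wedge p')$ and $\mathcal{BR}(p\vee p')$. By (9), these last two differ by at most $\lambda\|p-p'\|_\infty$ in each coordinate. ∎

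The bound in (i) is attained. Take two sellers, one period, prices in $[2,3]$, inventories $L+\sigma$, and
$$h_i=(L+\sigma)(3-p_i)+L(p_{-i}-2).$$
Then $\mathcal{BR}_i(y)-2=\frac{L}{L+\sigma}(y-2)$, and equality holds when $p(0)=u$.

For two sellers of normal substitutes, the hypothesis $\mathcal A>\mathcal L$ of [1] is a special case of (i), with $w=(1,1)$, $\sigma=\mathcal A-\mathcal L$ and rate at most $\mathcal L/\mathcal A$. Part (ii) shows that under Condition 4.4 strong monotonicity suffices on its own. Part (iii) contains the linear setting of [5], where every sufficiently large common cap satisfies $h_i^t(u^t)\le0$.

**Corollary 5.1.** Consider attraction demand with convex $f_i^t$ and $(f_i^t)'>0$, and in particular logit demand with arbitrary positive price sensitivities. For all inventories and price bounds, the equilibrium is unique and Algorithm 1 converges to it geometrically from every starting point.

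*Proof.* Lemma 4.1 applies. Market demand in period $t$ is $m^t\big(1-(1+\sum_je^{-f_j^t})^{-1}\big)$, which has negative partial derivatives on the compact set $P^t$. So Theorem 5.1(i) applies with all $w_i=1$. ∎

We now drop Condition 4.2 and allow complements as well as substitutes. The cross-price effect must then be measured together with the reaction it causes.

**Theorem 5.2.** Assume Condition 4.1, with $C^2$ demand and $\partial_ir_i^t>0$ where $h_i^t\ge0$. Define
$$A_i^t=\min_{P^t}b_i,\qquad K_{ij}^t=\max_{P^t\cap\{h_i^t\ge0\}}\big(|b_i\rho_{ij}|+|\gamma_{ij}-b_i\rho_{ij}|\big).$$
Suppose positive weights $w_i$ and a number $\lambda<1$ satisfy $\sum_{i\ne j}w_iK_{ij}^t\le\lambda w_jA_j^t$ for all $j,t$. Then $\mathcal{BR}$ is a $\lambda$-contraction in the norm $\sum_{i,t}w_iA_i^t|e_i^t|$. In particular, there is a unique equilibrium, and Algorithm 1 converges to it geometrically.

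*Proof.* Fix $i$, $t$ and $\mu$, and let $y(s)$ run along the segment from $y$ to $y'$. The continuous function $x(s)=x^t(\mu,y(s))$ always satisfies one of the equations $x=\ell^t$, $x=u^t$, $h^t=0$, $r^t=\mu$. By the implicit function theorem, it is locally a continuous selection from finitely many $C^1$ functions. So it is Lipschitz, and almost everywhere its derivative is that of an active branch.

Thus, almost everywhere, $(\dot x,\dot q)$ is one of
$$\Big(0,\ \sum_{j\ne i}\gamma_{ij}\dot y_j^t\Big),\qquad\Big(\sum_{j\ne i}\frac{\gamma_{ij}}{b_i}\dot y_j^t,\ 0\Big),\qquad\Big(\sum_{j\ne i}\rho_{ij}\dot y_j^t,\ \sum_{j\ne i}(\gamma_{ij}-b_i\rho_{ij})\dot y_j^t\Big).$$
Since $|\gamma_{ij}|\le K_{ij}^t$, integration gives
$$A_i^t|x^t(\mu,y')-x^t(\mu,y)|+|q^t(\mu,y')-q^t(\mu,y)|\le\sum_{j\ne i}K_{ij}^t|y_j'^t-y_j^t|. \tag{11}$$

By symmetry, assume $\mu=\mu(y)\le\mu'=\mu(y')$. In periods with $u^t\le\mu$ we have $x^t(\mu',y')=x^t(\mu,y')$. If $\mu<\mu'$, monotonicity in $\mu$ and (7) give
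$$\sum_tA_i^t|x^t(\mu',y')-x^t(\mu,y')|\le\sum_{t:\,u^t>\mu}\big(q^t(\mu,y')-q^t(\mu',y')\big)\le\sum_t|q^t(\mu,y')-q^t(\mu,y)|.$$
If $\mu=\mu'$, the left side is zero. In both cases, (11) and the triangle inequality yield
$$\sum_tA_i^t|\mathcal{BR}_i^t(y')-\mathcal{BR}_i^t(y)|\le\sum_t\sum_{j\ne i}K_{ij}^t|y_j'^t-y_j^t|.$$
Multiply by $w_i$ and sum over $i$. ∎

The requirement $\partial_ir_i>0$ holds for all $C^2$ demand that is concave in the own price, since then $\partial_ir_i\ge2$ where $h_i\ge0$. For linear demand of any sign pattern, $K_{ij}^t=|\gamma_{ij}|$.

## VI. Numerical Examples

In the first two examples all equilibrium sales are positive, so the tie-breaking rule plays no part.

**Example 6.1 (strict monotonicity does not give uniqueness).** Take two sellers, two periods, prices in $[0,4]$ and $C_1=C_2=13$. In period 1 let
$$h_1^1=6-2p_1+p_2,\qquad h_2^1=15+2p_1-3p_2,$$
and in period 2 exchange the sellers' roles. Both slope matrices are strictly row diagonally dominant and have positive definite symmetric parts. So Conditions 4.1–4.4 of [1] hold.

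For $s\in[0,1]$, let $p^1=(4-s,4)$ and $p^2=(4,4-s)$. Seller 1's position is as follows.

| Period | Price | Demand | Marginal revenue |
|:-:|:-:|:-:|:-:|
| 1 | $4-s$ | $2+2s$ | $3-2s$ |
| 2 | $4$ | $11-2s$ | $(1+2s)/3$ |

Her total demand is $13$, and $(1+2s)/3\le3-2s$. So (5) and (6) hold with $\mu=3-2s$. The same is true for seller 2. Every $s\in[0,1]$ therefore gives an equilibrium, with revenue $52-2s-2s^2$ per seller. This contradicts [1, Theorem 4.3]. Demand here is normal, and our Condition 4.3 fails.

**Example 6.2 ($\mathcal A>\mathcal L$ does not give convergence).** Take two sellers, one period, prices in $[1,1.1]$, $C_1=C_2=2$, and
$$h_i=(2p_j-p_i)\,p_j^{-3/2}\qquad(j\ne i).$$
Demand is linear in the own price, with $b_i>0.86$. The cross effect is
$$\gamma_{ij}=p_j^{-3/2}\Big(\frac{3p_i}{2p_j}-1\Big)\in(0,\,0.65].$$
So all of Conditions 4.1–4.4 and 5.1–5.3 of [1] hold, and so does our Condition 4.3.

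Inventories never bind and $r_i=2(p_i-p_j)$, so each seller's best response is to copy her rival. Every pair of equal prices is an equilibrium. From unequal prices, Algorithm 1 exchanges the two prices forever. This contradicts [1, Theorem 5.1]. Here it is normality that fails, since $\rho_{ij}=1>\gamma_{ij}/b_i$.

**Example 6.3 (the test problem of [1]).** Table I of [1] has two sellers, ten periods, inventories of at least $500$, and $h_i^t=D^t-\beta^tp_i+\alpha^tp_{-i}$ with $0<D^t\le110$. For $t\le9$ we have $\beta^t-\alpha^t\ge0.1$, while $\beta^{10}=\alpha^{10}$ and $D^{10}=60$. Since $\mathcal A=0.4<1.1=\mathcal L$, the convergence observed in [1] lies outside the hypotheses given there. We prove it for prices in $[0,u]$ with any $u\ge1100$.

Market demand is strictly decreasing in periods $t\le9$ and equals $120$ in period 10. Since $H(\overline p)\ge H(\underline p)$, the extreme equilibria agree for $t\le9$. In period 10, both prices must then differ by the same amount $s\ge0$.

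Suppose a seller's shadow prices satisfy $\overline\mu>\underline\mu$. By (6), her total demand at $\overline p$ is at least $500$, so it is positive in some period $t\le9$. Her price there is below the cap, so $r\ge\overline\mu>0$ by (5). The price is then positive, so also $r\le\underline\mu$, a contradiction. Each seller therefore has the same shadow price $\mu$ in both equilibria.

Some seller has positive demand in period 10, and it is the same in both equilibria. Her marginal revenues there satisfy $\overline r=\underline r+s$. If $s>0$, then (5) gives $\overline r\le\mu\le\underline r$, which is impossible. So the equilibrium is unique, and Algorithm 1 converges from every starting point by Theorem 5.1.
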